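\documentclass{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\noindent\textit{Proof}: }
\newcommand{\done}{\hfill$\blacksquare$}

\title{\LARGE\bf A Galois Criterion for Private, Exact and Terminating Consensus on Algebraic Functions of the Average}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State decomposition lets a network agree on the exact average of real-valued states without exposing them. Often the desired quantity is a nonlinear function of the average, and the average is itself sensitive. For continuous semialgebraic functions, we show that the possibility of computing the function exactly while disclosing nothing else is governed by its Galois group. We consider $M$ nodes with bounded states, exact real arithmetic and private links, coalitions of at most $t<M/2$ honest-but-curious nodes that cannot disconnect the network, and protocols that terminate almost surely. If at every point the function is analytic and is fixed by the subnormal closure of its local monodromy group, then a protocol on decomposed states computes it with \emph{perfect} privacy. If this condition fails at interior points on a non-null set of levels, then every protocol with piecewise analytic local operations that is $(\varepsilon,\delta)$-private given the result has $\delta\ge t/M$, and this bound is attained. For functions of the form $g(u)+w$ these two cases are exhaustive, apart from failures on the boundary of the state domain. The obstruction persists when the function is analytic and every node can evaluate it in one step. For example, the largest eigenvalue of an average symmetric matrix cannot be computed privately in this model near a matrix at which two \emph{other} eigenvalues coincide.
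\end{abstract}

\section{Introduction}

Average consensus is seldom an end in itself. A weighted mean is a ratio of two averages, a least-squares estimate solves averaged normal equations, and principal component analysis looks for eigenvalues of an average covariance matrix. In each case the nodes want a value $f(\bar x)$, where $\bar x$ is the average of their vector states. The vector $\bar x$ usually says much more about the participants than $f(\bar x)$ does.

For the average itself, privacy is well understood. Differential privacy is incompatible with exact convergence \cite{nozari}, whereas correlated noise preserves the exact value \cite{manitara,mo}. Wang \cite{wang} showed that splitting every state into random sub-states keeps the average exact and leaves the state of a node undetermined as long as one of its neighbors does not collude. For bounded states, masks taken modulo a constant disclose nothing beyond the average to a coalition that does not disconnect the network \cite{abbe,gupta}. However, all these approaches give $\bar x$ to every node. They leave open how far beyond averaging exactness and privacy remain compatible.

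Over finite domains, an honest majority can compute every function with perfect privacy \cite{bgw,ccd}. This theorem already fails over the integers \cite{cgk}, and applying it to real states requires rounding them. Schemes that work directly with real numbers \cite{guo,soleymani,liu} accept a positive leakage and mainly treat polynomials. Leakage bounds for the exact maximum and median were recently obtained in \cite{yu}, against an adversary that taps every link. We know of no published criterion that decides which algebraic functions of real states can be computed both exactly and privately.

In this paper we give such a criterion for terminating protocols. An algebraic function has several complex branches, which its Galois group permutes. The loops near a point generate a subgroup, and what matters is whether the smallest subnormal subgroup containing it fixes the branch to be computed. When the function is analytic and this holds everywhere, an honest majority in a sufficiently connected network can compute it on decomposed bounded states with no error and no leakage (Theorem~\ref{th:pos}). When the criterion fails at interior points on a non-null set of levels, no protocol with piecewise analytic operations achieves a smaller leakage $\delta$ than handing $\bar x$ to a randomly chosen node (Theorem~\ref{th:neg}). Privacy can therefore be destroyed by a collision of branches that nobody wants to compute. The lower bound allows arbitrary analytic functions of any number of variables as local operations. Its proof also shows that for targets such as $\Gamma(\bar u)+\bar w$, some node can almost always narrow $\bar u$ down to a countable list (Theorem~\ref{th:trans}).

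Our protocol borrows replicated multiplication \cite{maurer}, the recovery of carries from leading digits \cite{acs}, inversion by a multiplicative mask \cite{barilan}, and the use of rejection to make a revealed value independent of a secret \cite{lyu}. We combine these with a random volume-preserving Tschirnhaus transformation. Monodromy obstructions to computation are classical \cite{khovanskii,doyle}, and so are differential-algebraic obstructions to superposition \cite{ostrowski}. Those results restrict the kind or the arity of the permitted operations. Here the restriction comes from privacy.

\section{Background}

\subsection{Consensus on a Function of the Average}

We consider $M$ nodes on an undirected graph. Node $i$ holds a state $x_i$ in a compact box $Q\subset\RR^d$ with nonempty interior. We write $x=(x_1,\dots,x_M)$ and $\bar x=\frac1M\sum_i x_i$. The target $f$ is a continuous real function on an open neighborhood of $Q$. Except in Theorem~\ref{th:trans}, it is \emph{semialgebraic}: its graph is a finite union of sets defined by polynomial equations and inequalities. We use standard properties of such functions from \cite{bcr}. ``Null'' and ``almost every'' refer to Lebesgue measure.

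A \emph{protocol} is a fixed, possibly infinite, sequence of steps. The \emph{view} of node $i$ is a list of real numbers, initially the entries of $x_i$. In step $k$, one prescribed node either draws an independent uniform number $r_k\in(0,1)$ or evaluates a prescribed function $\phi$ of its view. It appends the result to its view and, if the step says so, sends it to a neighbor, who also appends it.

We only require each $\phi$ to be \emph{piecewise analytic}. This means that its domain $\RR^q$ is a countable disjoint union of embedded real-analytic submanifolds, called pieces, on each of which $\phi$ is analytic. The class contains all semialgebraic functions, rounding, modular reduction and all analytic functions. It permits Gaussian, Laplace and discrete noise. Branching and idling are covered, because $\phi$ may distinguish cases and dummy values may be sent. Operations such as interleaving the digits of two real numbers are excluded.

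Some computed values are designated as \emph{flags}. A flag takes values in $\{0,1\}$ and is attached to an earlier entry of the same view. A node \emph{outputs} the entry attached to its first flag that equals $1$. A protocol is \emph{exact} if, for every $x\in Q^M$, with probability one every node outputs $f(\bar x)$. Exactness thus includes termination.

\subsection{Attack Model}

\emph{A coalition} is a set $T$ of at most $t$ honest-but-curious nodes, where $1\le t<M$. Its members execute the protocol faithfully and pool their views. They do not see messages between other nodes. Eavesdroppers are discussed in Remark~\ref{rem:eve}. Our constructions use the following assumption, which the lower bounds do not need.

\begin{assumption}\label{as}
We have $t<M/2$, and the graph remains connected after the deletion of any set of at most $t$ nodes.
\end{assumption}

\begin{definition}
A protocol is \emph{$(\varepsilon,\delta)$-private} if
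\[
\Pr\nolimits_x(\mathcal E)\le e^{\varepsilon}\Pr\nolimits_{x'}(\mathcal E)+\delta
\]
for every coalition $T$, every event $\mathcal E$ determined by its views, and all $x,x'\in Q^M$ with $x_T=x'_T$ and $f(\bar x)=f(\bar x')$. It is \emph{perfectly private} if $\varepsilon=\delta=0$.
\end{definition}

Only inputs with the same result are compared, so the impossibility result of \cite{nozari} does not apply. Perfect privacy means that a coalition learns nothing beyond its own states and $f(\bar x)$.

\subsection{The Galois Criterion}

For $a\in\RR^d$, let $\cO_a$ be the ring of germs of holomorphic functions at $a$, and let $\cM_a$ be its field of fractions. Let $F=\CC(u_1,\dots,u_d)$. If $f$ is analytic at $a$, its germ lies in $\cO_a$ and is algebraic over $F$. Let $E$ be the splitting field of its minimal polynomial, taken in an algebraic closure of $\cM_a$, and set
\[
G=\Gal(E/F),\qquad I_a=\Gal(E/E\cap\cM_a).
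\]
Informally, $G$ records how the branches of $f$ are permuted along all loops in $\CC^d$. The \emph{local monodromy group} $I_a$ records the loops close to $a$.

Put $G_0=G$, and let $G_{k+1}$ be generated by the conjugates of $I_a$ under $G_k$. Then $I_a\subseteq G_{k+1}$ and $G_{k+1}$ is normal in $G_k$. The sequence stabilizes at a group $J_a$, the \emph{subnormal closure} of $I_a$. By construction, $J_a$ is generated by the conjugates of $I_a$ under $J_a$.

\begin{definition}\label{def:adm}
The function $f$ is \emph{admissible} at $a$ if it is analytic at $a$ and $J_a$ fixes its germ.
\end{definition}

For instance, if all branches of $f$ are holomorphic at $a$, then $I_a$ is trivial and $f$ is admissible.

\section{Privacy-Preserving Approach}

Assumption~\ref{as} holds throughout this section. The approach keeps every intermediate quantity split into sub-states. All quantities will be bounded by a constant that depends only on $f$, $Q$ and $M$. We take $L$ larger than four times that constant.

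We may assume that any two nodes can communicate privately, by a standard device (cf.\ \cite{ddwy}). The sender encodes its message in $\RR/L\mathbb Z$, splits it into uniform summands, and sends one along each simple path to the receiver. If neither node is in $T$, some path avoids $T$, so $T$ sees only independent uniform elements. Otherwise $T$ sees a random splitting of a message that it knows.

\emph{Decomposition Mechanism:} A real number $v$ with $|v|\le L/4$ is held as $M$ sub-states in $\RR/L\mathbb Z$, one per node, whose sum is $v$ modulo $L$. We denote this by $[v]$, and treat vectors and complex numbers coordinatewise. A node \emph{decomposes} a number that it knows by distributing $M$ summands, uniform subject to their sum. To \emph{refresh} $[v]$, each node decomposes its sub-state and adds up the summands addressed to it. To \emph{open} $[v]$, the nodes refresh it and send the new sub-states to everyone.

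Fix a coalition $T$. The \emph{history} at a given moment is the collection of all views. We call a routine \emph{silent} if the conditional law of what $T$ sees during it, given the history at its start, depends only on the views of $T$ at its start. If a routine has a precondition, only histories that meet it are considered. A sequence of silent routines is silent.

Decomposing and refreshing are silent, since $T$ receives independent uniform elements. Given the earlier history and what $T$ has seen, the refreshed sub-states outside $T$ are uniform subject to their sum. Hence the conditional law of what $T$ sees when $[v]$ is opened depends only on its views and on $v$.

\begin{lemma}\label{lem:arith}
There are silent routines, using only the given sub-states and fresh random numbers, that produce
\begin{enumerate}
\item[(i)] $[u+v]$ and $[uv]$ from $[u]$ and $[v]$;
\item[(ii)] $[\psi(\tilde u)]$ from a vector $[u]$, where the vector-valued function $\psi$ and the tolerance $\eta>0$ are prescribed, and $\tilde u$ is some point with $|\tilde u-u|\le\eta$.
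\end{enumerate}
\end{lemma}

\pf Addition is local. Call each set of $M-t$ nodes a committee, and let $n$ be the number of committees. Any two committees meet, none is contained in $T$, and at least one is disjoint from $T$.

Each node splits its sub-state of $u$ into $n$ uniform summands and sends one to each committee. This is silent because one committee avoids $T$. The members of committee $A$ add what they receive and obtain $u_A\in[0,L)$. Then
\[
u=\textstyle\sum_A u_A-L\kappa
\]
for an integer $\kappa$. Round each $u_A$ down to a multiple $\tilde u_A$ of $\eta'/n$, where $\eta'<L/4$. Then $\kappa$ is the integer nearest to $\sum_A\tilde u_A/L$, and $\tilde u=\sum_A\tilde u_A-L\kappa$ is within $\eta'$ of $u$. We do this coordinatewise with $\eta'$ small. Thus $\kappa$ and $\psi(\tilde u)$ are functions of finitely-valued data held by the nodes.

A \emph{hidden sign} is a product $\sigma=\prod_A\sigma_A$, where $\sigma_A\in\{\pm1\}$ is known to committee $A$. For $t<M/2$, any function of finitely-valued inputs and fair coins can be computed so that the view of $T$ can be simulated perfectly from its own inputs and outputs \cite{bgw}. Any $\pm1$-valued function of the above data can therefore be produced as a hidden sign whose factors are uniform subject to their product. This is silent, because $T$ misses a factor and so its outputs are uniform.

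A function with finitely many values $c_j$ equals $\sum_j c_j(1+\sigma_j)/2$ for suitable signs $\sigma_j$. Hence $u$, $v$ and the entries of $\psi(\tilde u)$ are finite sums of terms $\sigma c$, with $\sigma$ a hidden sign and $c$ a real number known to a committee. Since committees meet, $uv$ is a sum of terms $\sigma c$ with $c$ known to at least one node.

For each term, that node decomposes $c$ modulo $L$. Then, for each committee $A$ in turn, all nodes split their sub-states into uniform summands and hand them to the members of $A$, who multiply what they hold by $\sigma_A$. This is silent because $A\not\subseteq T$. Adding the results modulo $L$ finishes the proof. \done

The nodes can thus evaluate polynomials silently. We call routine (ii) a \emph{lookup}. For division and roots we need two more mechanisms.

\emph{Sampling Mechanism:} Fix $R>0$. Each node draws $s_i$ uniformly from $(0,1)$ and decomposes it. With $s=\sum_i s_i$ and a lookup of tolerance $1/4$, the nodes form $[h]$, where
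\[
h=4R\,(s-\lfloor\tilde s\rfloor-1/2),\qquad |h|\le 3R.
\]
They can also form $[e^h]$ as the product of the numbers $e^{4Rs_i}$ and one looked-up factor.

Silent routines reveal nothing about the $s_i$ outside $T$. So the fractional part of $s$ is uniform given the history before the draw and everything that $T$ then sees in silent routines. Moreover, $s-\lfloor\tilde s\rfloor$ lies in $(1/4,3/4)$ exactly when this fractional part does, and then the two are equal. Hence $m$ such draws have conditional density exactly $(4R)^{-m}$ on $(-R,R)^m$.

\emph{Window Mechanism:} Let $W$ be an open ball with center $z_0$ and radius $\varrho$. Given a vector $[z]$, the nodes refresh it. By a lookup of tolerance $\varrho/4$, they compute the bit $[b]$ that indicates $|\tilde z-z_0|\le\varrho/2$. They open $b$, and if $b=1$ they open $z$.

Because of the refresh, the conditional law of what $T$ sees depends only on its views and on $z$. For $z\notin W$ we surely have $b=0$, so this law is the same for all such $z$. For $|z-z_0|\le\varrho/4$ we surely have $b=1$.

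\begin{lemma}\label{lem:roots}
There are silent routines with a bounded expected number of steps that produce
\begin{enumerate}
\item[(i)] $[v^{-1/m}]$ from $[v]$, for a fixed integer $m\ge1$ and $v$ in a fixed compact subset of $(0,\infty)$;
\item[(ii)] the decomposed root near $\lambda^0$ from the decomposed coefficients of a monic complex polynomial $p$, for $p$ close enough to a fixed polynomial $p_0$ with distinct roots, one of which is $\lambda^0$.
\end{enumerate}
\end{lemma}

\pf Both routines repeat the following trial until $b=1$: sample, compute a vector $[z]$ silently, and apply the Window Mechanism. Condition on the history before the trial and on what $T$ sees before the window. We will check that the law of $z$, restricted to $W$, is then a fixed measure that gives positive mass to every ball in $W$. All $z\notin W$ look alike to $T$, so the trial is silent. Its success probability is also bounded below.

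(i) Take $z=ve^{mh}$ and $W=(1/2,3/2)$. For $R$ large, $\log z$ has density $1/(4Rm)$ on $\log W$ for every permitted $v$. After success $z$ is public, and $v^{-1/m}=z^{-1/m}e^h$.

(ii) Let $\lambda_1,\dots,\lambda_m$ be the roots of $p$. Using (i), first compute $\gamma=(|\disc p|^2)^{-1/(4m)}$. In each trial, sample the real and imaginary parts of the coefficients of a polynomial $h$ of degree less than $m$. Define
\[
\zeta_l=\gamma h(\lambda_l),\qquad \chi(Y)=\prod_l (Y-\zeta_l),
\]
\[
\nu(Y)=\sum_l\lambda_l\prod_{j\ne l}(Y-\zeta_j).
\]
The coefficients of $\chi$ and $\nu$ are symmetric in the $\lambda_l$. They are therefore polynomials in $\gamma$ and the coefficients of $h$ and $p$, and can be computed silently. Let $z$ list the non-leading coefficients of $\chi$. Let $W$ be a ball around those of $Y^m-1$, so small that the roots are distinct on its closure.

The linear map $h\mapsto\zeta$ is $\gamma$ times a Vandermonde matrix, so its real Jacobian is
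\[
\gamma^{2m}|\disc p|=1 .
\]
Its inverse is uniformly bounded for $p$ near $p_0$. The condition $z\in W$ defines a fixed bounded open set of vectors $\zeta$. For $R$ large, $\zeta$ has density $(4R)^{-2m}$ on this set, whatever $p$ is. This gives the required fixed measure.

After success, the roots of $\chi$ are public and can be sorted lexicographically. The identity $\lambda_l=\nu(\zeta_l)/\chi'(\zeta_l)$ gives all roots of $p$ in decomposed form, in an unknown order. For $p$ near $p_0$, a fine lookup decides correctly for each root whether it is the one near $\lambda^0$. The nodes multiply each root by this bit and add. \done

Let $\cR_a$ be the smallest $\CC$-subalgebra of $\cO_a$ with the following properties. It contains the coordinates. It contains the reciprocal of each of its elements that is nonzero at $a$. It contains every root in $\cO_a$ of a monic polynomial over $\cR_a$ whose discriminant is nonzero at $a$.

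Each element of $\cR_a$ is built by finitely many such operations. By Lemmas~\ref{lem:arith} and~\ref{lem:roots}, it can be evaluated silently on some real ball around $a$. Here a complex reciprocal is the conjugate divided by the squared modulus.

\begin{lemma}\label{lem:tower}
If $f$ is admissible at $a$, then $f\in\cR_a$.
\end{lemma}

\pf Let $F_k\subseteq E$ be the fixed field of $G_k$. Since $G_k\supseteq I_a$, we have $F_k\subseteq\cM_a$. Let $B_k$ be the integral closure of $\CC[u]$ in $F_k$. It lies in $\cO_a$, because $\cO_a$ is integrally closed. Let $\mathfrak m_k$ be the ideal of its elements that vanish at $a$, and let $B'_k\subseteq\cO_a$ be its localization at $\mathfrak m_k$.

By Zariski's theorem, the completion of a local ring of a normal variety is a domain \cite[Ch.~VIII, \S13]{zs}. The completion of $B'_k$ is thus a domain of dimension $d$. It maps onto $\CC[[u-a]]$, which also has dimension $d$, so this map is an isomorphism. There are two consequences.
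\begin{enumerate}
\item[(a)] $F_k\cap\cO_a=B'_k$. Indeed, if $h_1,h_2\in B'_k$ and $h_2$ divides $h_1$ in the completion, then it does so in $B'_k$ by faithful flatness.
\item[(b)] An $F$-automorphism of $F_k$ that preserves $\mathfrak m_k$ is trivial. Indeed, it extends continuously to the completion, in which $\CC[u]$ is dense.
\end{enumerate}

We show by induction that $B_k\subseteq\cR_a$, starting from $B_0=\CC[u]$. The group $\Gal(F_{k+1}/F_k)=G_k/G_{k+1}$ acts on $B_{k+1}$. By (b), its elements $\tau$ give distinct linear functionals $h\mapsto(\tau h)(a)$. Choose $\theta\in B_{k+1}$ on which they take distinct values. Then $\chi(Y)=\prod_\tau(Y-\tau\theta)$ has coefficients in $B_k$ and nonzero discriminant at $a$, so $\theta\in\cR_a$. Every $h\in B_{k+1}$ equals $\nu(\theta)/\chi'(\theta)$, where
\[
\nu(Y)=\sum_\tau(\tau h)\prod_{\tau'\ne\tau}(Y-\tau'\theta)\in B_k[Y].
\]
Since $\chi'(\theta)$ is nonzero at $a$, we get $h\in\cR_a$.

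For large $k$, admissibility gives $f\in F_k\cap\cO_a=B'_k\subseteq\cR_a$. \done

\begin{theorem}\label{th:pos}
Under Assumption~\ref{as}, if the semialgebraic function $f$ is admissible at every point of $Q$, then there is an exact and perfectly private protocol for $f(\bar x)$. All nodes output after a bounded expected number of steps.
\end{theorem}

\pf By Lemma~\ref{lem:tower} and compactness, $Q$ is covered by finitely many balls with centers $a_j$ and radii $\varrho_j$, such that $f$ can be evaluated silently on the concentric closed balls of radii $3\varrho_j$. Each node decomposes $x_i/M$, and addition gives $[u]$ with $u=\bar x$.

A lookup of tolerance $\min_j\varrho_j$ produces bits $[b_j]$, where $b_j=1$ only for the first $j$ with $|\tilde u-a_j|\le2\varrho_j$. Such a $j$ exists. For every $j$, the point $a_j+b_j(u-a_j)$ lies in the $j$th large ball. The nodes can therefore silently compute
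\[
f(u)=\sum_j b_j\,f\big(a_j+b_j(u-a_j)\big).
\]
They then open this value. Everything before this last opening is silent, so the law of the views of $T$ depends only on $x_T$ and $f(\bar x)$. All decomposed quantities range over bounded sets that do not depend on $L$, as promised. \done

\begin{remark}\label{rem:eve}
The coalition may also wiretap links, provided the other nodes remain connected through untapped links. Only the choice of the unobserved path changes. Vector-valued targets are handled by opening all components at the end.
\end{remark}

\section{Necessity of the Criterion}

\begin{theorem}\label{th:neg}
Let $f$ be continuous and semialgebraic, let $1\le t<M$, and let the graph be arbitrary. Suppose that the values $f(a)$ at the interior points $a$ of $Q$ where $f$ is not admissible form a non-null set. Then every exact $(\varepsilon,\delta)$-private protocol with piecewise analytic operations has
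\[
\delta\ge t/M,
\]
whatever $\varepsilon<\infty$ is. Under Assumption~\ref{as}, an exact $(0,t/M)$-private protocol exists.
\end{theorem}

We first show that a private protocol cannot always steer some view into an exceptional set. We then show that, away from such sets, no step can remove $J_a$ from the Galois group.

\subsection{Exceptional Views Can Be Detected}

Let $X$ be the interior of $Q^M$, let $r=(r_1,r_2,\dots)$, and let $V_i^k(x,r)$ be the view of node $i$ after $k$ steps. A \emph{test} of node $i$ is a triple $(i,k,Z)$ with $Z$ a compact set. It \emph{fires} at $(x,r)$ if for every $\eta>0$,
\begin{equation}\label{eq:fire}
0<\dist\big(V_i^k(x',r),Z\big)<\eta
\end{equation}
holds for almost every $x'$ in some neighborhood of $x$. This is a Borel condition on $r$.

\begin{lemma}\label{lem:stat}
Fix an $(\varepsilon,\delta)$-private protocol and countably many tests. There is a null set $\mathcal N\subset\RR$ such that, for every interior point $a$ of $Q$ with $f(a)\notin\mathcal N$, some $x\in X$ with $\bar x=a$ satisfies
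\[
\Pr\nolimits_r(\text{some test fires at }(x,r))\le\delta M/t .
\]
\end{lemma}

\pf Take a coalition $T$ of size $t$, a finite set $\mathcal Y$ of tests of its members, and a rational $\eta>0$. Let $\mathcal E$ be the event that $0<\dist(V_i^k,Z)<\eta$ for some test in $\mathcal Y$. Put $\ell(x)=(x_T,f(\bar x))$, and choose a semialgebraic section $x^*$ of the map $\ell$ on $Q^M$. Define the Borel function $\mu(\ell)=\Pr_{x^*(\ell)}(\mathcal E)$, extended by zero off the range of $\ell$. Privacy gives
\begin{equation}\label{eq:priv}
\Pr\nolimits_{x'}(\mathcal E)\le e^\varepsilon\mu(\ell(x'))+\delta\quad\text{for all }x'.
\end{equation}
As $\eta\to0$ the events $\mathcal E$ decrease to the empty set, so $\mu\to0$ pointwise.

There are countably many functions $\mu$, and almost every point is a Lebesgue point of each. By Fubini's theorem there is a null set $\mathcal N$ such that, for $c\notin\mathcal N$ and each $\mu$, the point $(x_T,c)$ is a Lebesgue point for almost every $x_T$. Add to $\mathcal N$ the countably many local extreme values of $f$. Now let $f(a)\notin\mathcal N$. Since $t<M$, each projection $x\mapsto x_T$ is onto on the affine space $\{\bar x=a\}$. We can therefore choose $x\in X$ with $\bar x=a$ so that, for every $\mu$, the corresponding $\ell(x)$ is a Lebesgue point.

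Let $B$ be a small open ball around $a$. Then $f(B)$ is an interval with $f(a)$ in its interior. Finitely many connected open semialgebraic sets have dense union in $B$, and on each of them $f$ is constant or an analytic submersion. By continuity, the images of the sets of the second kind cover $f(B)$ up to finitely many points. Hence subsets of $f(B)$ of positive measure have preimages of positive measure in $B$.

The entries of $x_T$ and $\bar x$ are part of a linear coordinate system. By the last paragraph and the Lebesgue point property, for every $n$ there is a set $X_n\subset X$ of positive measure, within distance $1/n$ of $x$, on which $\mu(\ell(x'))<\mu(\ell(x))+1/n$.

If a test in $\mathcal Y$ fires at $(x,r)$, then for large $n$ the event $\mathcal E$ occurs at $(x',r)$ for almost every $x'\in X_n$. Averaging (\ref{eq:priv}) over $X_n$ and using Fatou's lemma gives
\[
\Pr\nolimits_r(\text{a test in $\mathcal Y$ fires})\le e^\varepsilon\mu(\ell(x))+\delta .
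\]
Let $\eta\to0$, and then let $\mathcal Y$ exhaust the tests of $T$. A test of a member of $T$ fires with probability at most $\delta$. A uniformly random $T$ contains any given node with probability $t/M$, and the claim follows. \done

A \emph{cell} of length $k$ is an open box with rational vertices in $X\times(0,1)^k$. We say that $(x,r)$ lies in it if $(x,r_1,\dots,r_k)$ does. A cell is \emph{smooth} if all values produced in the first $k$ steps are analytic on it. Flags are constant on a smooth cell, and we call it \emph{terminal} if node~1 has output by step $k$. For an exact protocol, this output equals $f(\bar x)$ almost everywhere on the cell, and hence everywhere by continuity.

Let $U$ be a smooth cell of length $k$, and let $V=V_i^j$ with $j\le k$. A relatively closed set $\Sigma\subset U$ is \emph{conspicuous} (for $V$) if $U\cap V^{-1}(V(\Sigma))$ is null. Write $\Sigma$ as a countable union of compact sets $\Sigma_n$, and associate with it the tests $(i,j,V(\Sigma_n))$. Continuity of $V$ and Fubini's theorem give the following property.

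\begin{enumerate}
\item[(P)] For almost every $r$ and every $x$ with $(x,r)\in\Sigma$, one of the tests associated with $\Sigma$ fires at $(x,r)$.
\end{enumerate}

The first conspicuous sets come from case distinctions. Suppose that step $k+1$ evaluates $\phi$ on the view $V$. Cover each piece $S$ of $\phi$ by countably many open sets $O$ such that $S\cap O$ is the zero set of an analytic function $D$ on $O$. Let $U$ be a smooth cell of length $k$ with $V(U)\subseteq O$ and $D\circ V\not\equiv0$. The zero set of $D\circ V$ in $U$ is null and is a union of fibers of $V|_U$, so it is conspicuous. We call these countably many sets \emph{switching sets}.

\begin{lemma}\label{lem:cell}
If $x\in X$, the point $(x,r)$ lies in no switching set, and node~1 outputs at $(x,r)$, then $(x,r)$ lies in a terminal cell.
\end{lemma}

\pf We show by induction that $(x,r)$ lies in a smooth cell of every length. Length zero and random draws are immediate. Suppose that it lies in a smooth cell $U$ and that the next step evaluates $\phi(V)$. Choose $S$ and $O$ with $V(x,r)\in S\cap O$, and shrink $U$ so that $V(U)\subseteq O$. Since $D(V(x,r))=0$ and $(x,r)$ is in no switching set, $D\circ V\equiv0$. Thus $V(U)\subseteq S$, and $\phi\circ V$ is analytic on $U$. \done

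\subsection{What One Step Can Add}

Fix a terminal cell $U$ of length $k$ of an exact protocol. Let $\cM(U)$ be the fraction field of the complex-valued real-analytic functions on $U$. Put $K_0=\CC(x,r_1,\dots,r_k)$. Let $K_j$ be generated over $K_{j-1}$ by the value produced in step $j$ and all its partial derivatives. Then $f(\bar x)\in K_k$. Random draws add nothing to these fields.

Consider a step $j$ that computes $y=\phi(V)$, and write $K=K_{j-1}$ and $K'=K_j$. Let $\rho\ge1$ be the maximal rank of $V$ on $U$. Choose $\rho$ entries of $V$ with generically independent differentials. Complete them by coordinate functions to $\xi_1,\xi_2,\ldots\in K$ whose Jacobian determinant is not identically zero. The commuting derivations $\partial/\partial\xi_l$ are related to the ordinary partial derivatives by an invertible matrix over $K$, so they preserve $K$ and $K'$.

Let $\Delta=\{\partial/\partial\xi_l:l>\rho\}$. At generic points these derivations span the kernel of $dV$, that is, the directions invisible to the acting node. An element killed by all of $\Delta$ is called a \emph{constant}. Let $C$ and $C'$ be the fields of constants of $K$ and $K'$.

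We use two standard facts in characteristic zero.
\begin{enumerate}
\item[(D1)] A differential field is linearly disjoint, over its own constants, from the constants of any differential extension. In particular, a constant that is algebraic over the field is algebraic over its constants \cite[Ch.~II, \S1]{kolchin}.
\item[(D2)] If $\Lambda_1$ and $\Lambda_2$ are linearly disjoint over $\Lambda_0$, and $\Lambda_0$ is algebraically closed in $\Lambda_2$, then $\Lambda_1$ is algebraically closed in $\Lambda_1\Lambda_2$ \cite[Ch.~VIII, \S4]{lang}.
\end{enumerate}

\begin{lemma}\label{lem:const}
With this notation:
\begin{enumerate}
\item[(i)] $K'=KC'$.
\item[(ii)] Finitely many elements of $K'$ that are algebraic over $K$ lie in $K(\theta)$ for some $\theta\in C'$ that is algebraic over $C$.
\item[(iii)] For $h\in C$, the set of points of $U$ at which the germ of $h$ is not holomorphic is conspicuous for $V$.
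\end{enumerate}
\end{lemma}

\pf (i) The countably many sets $V^{-1}(S\cap O)$ cover $U$, so one has positive measure. By analyticity, $V$ maps a nonempty open set into a single piece $S$. There $dy$ is a combination of the differentials of the entries of $V$. Hence $y$ is a constant. Its iterated derivatives with respect to the $\xi_l$ are constants too, and they generate $K'$ over $K$.

(ii) Let $C^*$ be the algebraic closure of $C$ in $C'$. By (D1), the differential field $KC^*$ has constants $C^*$ and is linearly disjoint from $C'$ over $C^*$. By (D2) and (i), it is algebraically closed in $K'$. The given elements therefore lie in $KC^*$, and the primitive element theorem supplies $\theta$.

(iii) Call the set $\Sigma$. It is relatively closed and null. The points where $V$ has rank $\rho$ have full measure in $U$. They are covered by countably many \emph{rank charts}, which are products of boxes with analytic coordinates $(v,w)$ in which $V$ depends only on $v$ and is an embedding in $v$. In such a chart write $h=h_1/h_2$. Since $h$ has zero derivatives in $w$, analytic continuation gives
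\begin{equation}\label{eq:fiber}
h_1(v,w)\,h_2(v,w^*)=h_1(v,w^*)\,h_2(v,w)
\end{equation}
for all $v,w,w^*$. Fix $w^*$ with $h_2(\cdot,w^*)\not\equiv0$. Then $h=h_1(v,w^*)/h_2(v,w^*)$ on the chart, so $\Sigma$ is there the product of a null set of values $v$ with the box of values $w$. Its image under $V$ has zero $\rho$-dimensional Hausdorff measure.

The image of the set where $V$ has rank less than $\rho$ also has zero $\rho$-dimensional measure, by Sard's theorem \cite[3.4.3]{federer}. So the same holds for $V(\Sigma)$. Its preimage is then null in every rank chart, and hence in $U$. \done

\begin{lemma}\label{lem:galois}
Each terminal cell $U$ contains finitely many conspicuous sets such that $f$ is admissible at $\bar x$ for every $(x,r)\in U$ outside them.
\end{lemma}

\pf Identify $F$ with $\CC(\bar x)\subseteq K_0$. Let $E$ be the splitting field of the minimal polynomial of $f(\bar x)$ over $F$, in an algebraic closure of $\cM(U)$. For each computing step, $E\cap K'$ is finite over $F$. Lemma~\ref{lem:const}(ii) thus gives $\theta$ with $E\cap K'\subseteq K(\theta)$. Let $\chi\in C[Y]$ be the minimal polynomial of $\theta$ over $C$. Apply Lemma~\ref{lem:const}(iii) to the coefficients of $\chi$ and to $1/\disc\chi$. These are our conspicuous sets.

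Let $p=(x,r)\in U$ lie outside them, and put $a=\bar x$. The output is analytic on $U$, so $f$ is analytic at $a$. Regard $\cM(U)$ and $\cM_a$ as subfields of the field $\cM_p$ of meromorphic germs at $p$, and embed the algebraic closure of $\cM(U)$ in that of $\cM_p$. Then $E$ is the field used in Definition~\ref{def:adm}.

An element of $\cM_p$ that is algebraic over $F$ has zero derivatives along the fibers of $(x,r)\mapsto\bar x$. By the argument of (\ref{eq:fiber}), it lies in $\cM_a$. Hence
\begin{equation}\label{eq:local}
E\cap\cM_p=E\cap\cM_a .
\end{equation}
For a field $F\subseteq\Lambda\subseteq\cM_p$, put $H(\Lambda)=\Gal(E/E\cap\Lambda)$. This is the image of $\Gal(E\Lambda/\Lambda)$ in $G$, and by (\ref{eq:local}) it contains $I_a$.

We claim that $J_a\subseteq H(K_j)$ for all $j$. Since $K_0$ is purely transcendental over $F$, we have $H(K_0)=G$. Suppose that $J_a\subseteq H(K)$. At $p$, the polynomial $\chi$ has holomorphic coefficients and nonzero discriminant. By the implicit function theorem, \emph{all} its roots are holomorphic at $p$. Its splitting field $\tilde K$ over $K$ therefore lies in $\cM_p$.

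Since $\tilde K/K$ is Galois, $H(\tilde K)$ is normal in $H(K)$. It contains $I_a$, hence all conjugates of $I_a$ under $J_a$, and hence $J_a$. Finally, $E\cap K'\subseteq\tilde K$ gives $H(\tilde K)\subseteq H(K')$. This proves the claim.

As $f\in E\cap K_k$, the group $J_a$ fixes $f$. \done

\medskip
\noindent\textit{Proof of Theorem~\ref{th:neg}}: Suppose that $\delta<t/M$. Take all switching sets and, for every terminal cell, the sets of Lemma~\ref{lem:galois}. This is a countable family of conspicuous sets. Apply Lemma~\ref{lem:stat} to the associated tests. By hypothesis, there is an interior point $a$ where $f$ is not admissible and $f(a)\notin\mathcal N$. For the resulting $x$, with positive probability no test fires.

Choose $r$ such that no test fires at $(x,r)$, node~1 outputs, and the conclusion of (P) holds for every set in the family. Then $(x,r)$ lies in none of these sets. By Lemma~\ref{lem:cell} it lies in a terminal cell, and by Lemma~\ref{lem:galois} the function $f$ is admissible at $a$. This is a contradiction.

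To attain the bound, node~1 announces a uniformly random leader. The nodes form $[\bar x]$, refresh it and send their sub-states to the leader alone, who announces $f(\bar x)$. If the leader is outside $T$, the law of the views of $T$ depends only on $x_T$ and $f(\bar x)$. The other case has probability at most $t/M$. \done

The exceptional levels cannot simply be dropped. For $d=1$, the nodes can learn $|\bar x|$ privately by opening $\bar x^2$. The exception disappears when an additional private term is added to the result, as happens when a nonlinear value is only an intermediate quantity.

\begin{corollary}\label{cor:iff}
Let $g$ be continuous and semialgebraic on an open box $\Omega$, and let $f(u,w)=g(u)+w$. Under Assumption~\ref{as}, the following are equivalent for exact protocols with piecewise analytic operations.
\begin{enumerate}
\item[(i)] The function $g$ is admissible at every point of $\Omega$.
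\item[(ii)] For every compact box $Q\subset\Omega\times\RR$ there is a perfectly private protocol.
\item[(iii)] For every such $Q$ there is an $(\varepsilon,\delta)$-private protocol with $\varepsilon<\infty$ and $\delta<t/M$.
\end{enumerate}
\end{corollary}

\pf If $E$ is the splitting field for $g$, then $E(w)$ is the one for $f$. The Galois groups agree, and so do the local groups, by the argument for (\ref{eq:local}). Thus $f$ is admissible at $(a,w)$ exactly when $g$ is admissible at $a$. Theorem~\ref{th:pos} shows that (i) implies (ii), which implies (iii). If (i) fails at $a$, take $Q$ with $(a,0)$ in its interior. The values $g(a)+w$ fill an interval, so (iii) fails by Theorem~\ref{th:neg}. \done

\subsection{Transcendental Targets}

An analytic function $g$ on an open box is \emph{differentially transcendental} if its partial derivatives $g_\alpha$, including $g$ itself, are algebraically independent over the rational functions. Euler's Gamma function is an example \cite{holder}.

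\begin{theorem}\label{th:trans}
Let $g$ be differentially transcendental, let the states be $x_i=(u_i,w_i)$, and let $f(u,w)=g(u)+w$. For every exact protocol with piecewise analytic operations, each node can assign a countable list to its view so that, for almost every $x$, with probability one the list of some node contains $\bar u$.
\end{theorem}

\pf Lemmas~\ref{lem:cell} and~\ref{lem:const} do not use that $f$ is semialgebraic. In particular, almost every $(x,r)$ lies in a terminal cell. We claim that on each terminal cell there is a step for which all entries of $\bar u$ are constants. Then $\bar u$ is a function of the acting node's view on each rank chart. There are countably many cells, steps and charts, and each node lists all the values that these functions assign to its views.

Suppose that the claim fails. The functions $g_\alpha(\bar u)$ are algebraically independent over $K_0$, as one sees by completing $\bar u$ to linear coordinates and comparing coefficients in the other coordinates. Assume that they are independent over $K=K_{j-1}$, and let $\Lambda$ be the field that they generate over $K$. Pick $\partial\in\Delta$ with $\partial\bar u\ne0$.

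Let $P\in\Lambda\setminus K$, and let $P_\alpha$ be its formal derivative with respect to $g_\alpha$. Let $n$ be the largest $|\alpha|$ with $P_\alpha\neq0$. Then $\partial P$ is affine in the $g_\beta$ with $|\beta|=n+1$. Their coefficients are those of the nonzero polynomial
\[
\Big(\sum_{|\alpha|=n}P_\alpha Y^\alpha\Big)\Big(\sum_l(\partial\bar u_l)Y_l\Big).
\]
So $\partial P\ne0$, and the field of constants of $\Lambda$ is $C$.

By (D1), $\Lambda$ and $C'$ are linearly disjoint over $C$. Hence $\Lambda$ and $K'=KC'$ are linearly disjoint over $K$, and the $g_\alpha(\bar u)$ stay independent over $K'$. By induction they are independent over $K_k$. This contradicts $g(\bar u)=f(\bar x)-\bar w\in K_k$. \done

\section{Examples and Comparison with Existing Results}

A rational function without poles on $Q$ has a trivial Galois group. Under Assumption~\ref{as}, Theorem~\ref{th:pos} therefore covers means with private positive weights, and least-squares estimates whose normal matrix is invertible throughout $Q$. Applying \cite{wang} or \cite{gupta} to these tasks discloses the total weight or the whole normal matrix, while the real-number schemes of \cite{guo,soleymani,liu} have positive leakage. In the other direction, $\max(u_1,u_2)$ is not analytic on the diagonal, so Theorem~\ref{th:neg} applies whenever the diagonal meets the interior of $Q$.

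The next example shows that analyticity is not enough.

\begin{corollary}\label{cor:eig}
Let the states be real symmetric $n\times n$ matrices with $n\ge2$, let $f$ be the largest eigenvalue, and let Assumption~\ref{as} hold. If every matrix in $Q$ has distinct eigenvalues, there is an exact and perfectly private protocol. If the interior of $Q$ contains a matrix with \emph{any} repeated eigenvalue, then for every $\varepsilon\geq0$ the least $\delta$ attainable by an exact protocol with piecewise analytic operations is $t/M$.
\end{corollary}

\pf At a matrix with distinct eigenvalues, all branches are holomorphic, so Theorem~\ref{th:pos} applies.

The generic symmetric determinant is irreducible. Hence so is the characteristic polynomial, and $G$ is transitive. Specializing to diagonal blocks of sizes $n-1$ and $1$ shows by induction that a point stabilizer is $S_{n-1}$. Thus $G=S_n$. The nontrivial subnormal subgroups of $S_n$ are $S_n$, $A_n$ for $n\geq3$ and, for $n=4$, the nontrivial subgroups of the normal four-group. None of them fixes a point. Admissibility at $a$ therefore forces $I_a$ to be trivial. All eigenvalues then lie in $\cM_a$ and, being integral, in $\cO_a$.

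Suppose that $a$ has orthonormal eigenvectors $e_1,e_2$ with the same eigenvalue $\lambda$. On the plane
\[
a+\alpha(e_1e_1^\top-e_2e_2^\top)+\beta(e_1e_2^\top+e_2e_1^\top),
\]
the characteristic polynomial has the factor $(Y-\lambda)^2-\alpha^2-\beta^2$. This factor does not split, since $\alpha^2+\beta^2$ is not the square of a germ at the origin. So $f$ is not admissible at $a$. Adding multiples of the identity to $a$ gives an interval of values, and Theorem~\ref{th:neg} applies. \done

Near $\operatorname{diag}(3,1,1)$, for instance, the largest eigenvalue is simple, analytic and well separated from the others. It still cannot be computed privately there, although it can near $\operatorname{diag}(3,2,1)$.

A collision of other branches is not always harmful. For positive definite $2\times2$ matrices, consider
\[
f(A)=\tr A^{1/2}=\sqrt{\tr A+2\sqrt{\det A}} .
\]
At the identity, the branch $\sqrt{\tr A-2\sqrt{\det A}}$ is not meromorphic, because its product with $f$ is the difference of the two eigenvalues. So $I_a$ is nontrivial. However, $f$ is reached from $F$ by two quadratic extensions inside $\cM_a$. Hence $G_1$ fixes $\sqrt{\det A}$ and $G_2$ fixes $f$, so $f$ is admissible. The subnormal closure is what separates this case from Corollary~\ref{cor:eig}.

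These results have costs and limits. Theorem~\ref{th:pos} needs bounded states and an honest majority, whereas \cite{wang} needs a single honest neighbor. It uses $\binom Mt$ committees, and we have not optimized its efficiency. The lower bounds concern exact answers delivered after finitely many steps. They do not apply to computation at a fixed precision or to iterations that only converge in the limit.

\section{Conclusions}

We studied which algebraic functions of a network average can be computed exactly, by a terminating protocol, without disclosing anything else. With bounded states, an honest majority and enough connectivity, decomposed states give perfect privacy for every admissible function. When admissibility fails at interior points on a non-null set of levels, arbitrary piecewise analytic operations cannot reduce the leakage $\delta$ below the value $t/M$ achieved by a random leader. For targets of the form $g(u)+w$ this yields a necessary and sufficient condition. A full classification of transcendental targets, and of protocols that only converge, is not obtained here.

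\begin{thebibliography}{99}

\bibitem{nozari} E.~Nozari, P.~Tallapragada, and J.~Cort\'es, ``Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design,'' \emph{Automatica}, vol.~81, 2017.

\bibitem{manitara} N.~E. Manitara and C.~N. Hadjicostis, ``Privacy-preserving asymptotic average consensus,'' in \emph{European Control Conference}, 2013.

\bibitem{mo} Y.~Mo and R.~M. Murray, ``Privacy preserving average consensus,'' \emph{IEEE Trans. Automatic Control}, vol.~62, no.~2, 2017.

\bibitem{wang} Y.~Wang, ``Privacy-preserving average consensus via state decomposition,'' arXiv:1902.09576, 2019.

\bibitem{abbe} E.~A. Abbe, A.~E. Khandani, and A.~W. Lo, ``Privacy-preserving methods for sharing financial risk exposures,'' \emph{American Economic Review}, vol.~102, no.~3, 2012.

\bibitem{gupta} N.~Gupta, J.~Katz, and N.~Chopra, ``Statistical privacy in distributed average consensus on bounded real inputs,'' arXiv:1903.09315, 2019.

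\bibitem{bgw} M.~Ben-Or, S.~Goldwasser, and A.~Wigderson, ``Completeness theorems for non-cryptographic fault-tolerant distributed computation,'' in \emph{STOC}, 1988.

\bibitem{ccd} D.~Chaum, C.~Cr\'epeau, and I.~Damg{\aa}rd, ``Multiparty unconditionally secure protocols,'' in \emph{STOC}, 1988.

\bibitem{cgk} B.~Chor, M.~Ger\'eb-Graus, and E.~Kushilevitz, ``Private computations over the integers,'' \emph{SIAM J. Computing}, vol.~24, no.~2, 1995.

\bibitem{guo} C.~Guo, A.~Hannun, B.~Knott, L.~van der Maaten, M.~Tygert, and R.~Zhu, ``Secure multiparty computations in floating-point arithmetic,'' arXiv:2001.03192, 2020.

\bibitem{soleymani} M.~Soleymani, H.~Mahdavifar, and A.~S. Avestimehr, ``Privacy-preserving distributed learning in the analog domain,'' arXiv:2007.08803, 2020.

\bibitem{liu} H.-P. Liu, M.~Soleymani, and H.~Mahdavifar, ``Analog multi-party computing: Locally differential private protocols for collaborative computations,'' arXiv:2308.12544, 2023.

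\bibitem{yu} W.~Yu, J.~S. Gundersen, R.~Heusdens, and Q.~Li, ``When is distributed nonlinear aggregation private? Optimality and information-theoretical bounds,'' arXiv:2601.13001, 2026.

\bibitem{maurer} U.~Maurer, ``Secure multi-party computation made simple,'' \emph{Discrete Applied Mathematics}, vol.~154, no.~2, 2006.

\bibitem{acs} J.~Algesheimer, J.~Camenisch, and V.~Shoup, ``Efficient computation modulo a shared secret with application to the generation of shared safe-prime products,'' in \emph{CRYPTO}, 2002.

\bibitem{barilan} J.~Bar-Ilan and D.~Beaver, ``Non-cryptographic fault-tolerant computing in a constant number of rounds of interaction,'' in \emph{PODC}, 1989.

\bibitem{lyu} V.~Lyubashevsky, ``Fiat--Shamir with aborts: Applications to lattice and factoring-based signatures,'' in \emph{ASIACRYPT}, 2009.

\bibitem{khovanskii} A.~Khovanskii, \emph{Topological Galois Theory}. Springer, 2014.

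\bibitem{doyle} P.~Doyle and C.~McMullen, ``Solving the quintic by iteration,'' \emph{Acta Mathematica}, vol.~163, 1989.

\bibitem{ostrowski} A.~Ostrowski, ``\"Uber Dirichletsche Reihen und algebraische Differentialgleichungen,'' \emph{Mathematische Zeitschrift}, vol.~8, 1920.

\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{ddwy} D.~Dolev, C.~Dwork, O.~Waarts, and M.~Yung, ``Perfectly secure message transmission,'' \emph{J. ACM}, vol.~40, no.~1, 1993.

\bibitem{zs} O.~Zariski and P.~Samuel, \emph{Commutative Algebra}, vol.~II. Van Nostrand, 1960.

\bibitem{kolchin} E.~R. Kolchin, \emph{Differential Algebra and Algebraic Groups}. Academic Press, 1973.

\bibitem{lang} S.~Lang, \emph{Algebra}, 3rd ed. Springer, 2002.

\bibitem{federer} H.~Federer, \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{holder} O.~H\"older, ``Ueber die Eigenschaft der Gammafunction keiner algebraischen Differentialgleichung zu gen\"ugen,'' \emph{Mathematische Annalen}, vol.~28, 1887.

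\end{thebibliography}

\end{document}
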